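# Submodular Function Maximization in Parallel with Few Random Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chekuri and Quanrud showed that the multilinear relaxation of a monotone submodular function under packing constraints can be solved within $1-1/e-\epsilon$ in polylogarithmically many adaptive rounds. Given only a value oracle for the set function, their algorithm and its successors use polynomially many random bits. We show that polylogarithmically many suffice.

Our algorithm takes $O(\epsilon^{-1}\log(n/\epsilon))$ rounds. It can be run with nearly linearly many queries and $\tilde O(1/\epsilon^2)$ random bits, with polynomially many queries and $\tilde O(1/\epsilon)$ random bits, or deterministically with $2^{\tilde O(1/\epsilon)}$ queries. We also prove that any algorithm with $r$ random bits and $Q$ queries has $r+\log (Q+1)=\Omega(1/\epsilon)$. The last two bounds are therefore optimal up to the hidden polylogarithmic factors.

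## 1 Introduction

A set function $f$ on $\mathcal N=[n]$ is *submodular* if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T\subseteq\mathcal N$. We assume that $f$ is monotone, that $f(\emptyset)=0$, and that $f$ is given by a value oracle. Its *multilinear extension* $F(x)$ is the expected value of a set that contains each $j$ independently with probability $x_j$ [CCPV11]. For $A\in[0,1]^{m\times n}$, we study the relaxation

$$\text{maximize } F(x)\quad\text{s.t.}\quad Ax\le\mathbb 1,\quad x\in[0,1]^n.\tag{Pack-ML}$$

Even for a cardinality constraint, polynomially many queries cannot give a constant ratio above $1-1/e$ [NW78].

Balkanski and Singer [BS18] proposed measuring parallelism by *adaptivity*, the number of rounds of simultaneous queries, and showed that $\Omega(\log n/\log\log n)$ rounds are needed. For a cardinality constraint, $O(\log n/\epsilon^2)$ rounds give the ratio $1-1/e-\epsilon$ [BRS19, EN19]. Chekuri and Quanrud [CQ19] obtained this ratio for (Pack-ML) in $O(\log^2m\log n/\epsilon^4)$ rounds. Ene, Nguyen and Vladu [ENV19] reduced the bound to $O(\log(n/\epsilon)\log m/\epsilon^2)$.

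Both algorithms for (Pack-ML) are deterministic if $F$ and its gradient are supplied. With an oracle for $f$ alone they rely on sampling. The main theorem of [CQ19] then uses $n^2\,\mathrm{poly}(\log n/\epsilon)$ queries, and each sample tosses a coin for every element.

These coins are hard to save. Deterministic algorithms with ratio $1-1/e-\epsilon$ are now known for matroids [BF24, BF25, Ter26], but they are sequential. Constant-wise independence does not preserve the expectation of a submodular function [CUV26]. The work closest to ours is by Adamczyk, Ueltzen and Vondrák [AUV26]. For fixed $\epsilon$ they construct a distribution of polynomial support that approximates $F(\frac12\mathbb 1)$, and they derandomize non-adaptive unconstrained maximization. Packing constraints call for inclusion probabilities that are unequal and polynomially small, and for control of individual marginal values.

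**Our contribution.** We reduce the randomness in the main theorem of [CQ19] exponentially. Below, $\lambda=\Theta(\log(n/\epsilon))$, the notation $\tilde O$ hides powers of $\lambda$, and "high probability" means at least $1-1/n$.

**Theorem 1.** *There is a parallel algorithm that, given only a value oracle for $f$, outputs a $(1-1/e-\epsilon)$-approximation to (Pack-ML) in $O(\lambda/\epsilon)$ adaptive rounds. It has three implementations:*

- *(a) With $O(n\lambda^3/\epsilon^6)$ queries and $O(\lambda^8/\epsilon^2)$ random bits in total, it succeeds with high probability.*
- *(b) With $\mathrm{poly}(n/\epsilon)$ queries and $O(\lambda^6/\epsilon)$ random bits in total, it succeeds with high probability.*
- *(c) With $2^{O(\lambda^6/\epsilon)}$ queries, it is deterministic.*

*The round bound and the feasibility of the output hold on every execution. Implementation (a) has depth $\mathrm{poly}(\log(mn)/\epsilon)$ and work $(n+\mathrm{nnz}(A))\,\mathrm{poly}(\log(mn)/\epsilon)$.*

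The saving in randomness costs no rounds, and the round bound does not depend on $m$. The second theorem shows that (b) and (c) are nearly tight.

**Theorem 2.** *For all sufficiently small $\epsilon$ and all $n\ge\epsilon^{-5}$, there is a system of at most $n^2$ packing constraints with the following property. Suppose an algorithm uses at most $r$ random bits and $Q$ queries, in any number of rounds, and for every $f$ finds a $(1-1/e-\epsilon)$-approximation with positive probability. Then $r+\log_2(Q+1)=\Omega(1/\epsilon)$.*

Hence, for $n\ge\epsilon^{-5}$, the least possible value of $r+\log_2(Q+1)$ is $\tilde\Theta(1/\epsilon)$. In particular, the theorem of [CQ19] has no deterministic version with $\mathrm{poly}(n/\epsilon)$ queries.

**Remark.** For fixed $\epsilon$, implementation (c) takes $O(\log n)$ rounds and quasi-polynomially many queries. We do not determine whether polynomially many queries suffice for a deterministic algorithm with polylogarithmic adaptivity.

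### 1.1 Technical overview

The value of a random set $R$ is at least the sum, over $j\in R$, of the marginal value of $j$ with respect to $R-j$. Independence is normally used to remove the conditioning on $j\in R$. Since marginal values decrease, a weaker property is enough: given $j\in R$, the set $R-j$ should be stochastically contained in a slightly larger set $R^+$ whose law does not depend on $j$.

We build such a pair from $O(\lambda^4)$ bits. Elements read nearly disjoint parts of a seed, as in the Nisan–Wigderson generator [NW94]. They are selected by thresholding weakly correlated scores, as in [AUV26]. Where [AUV26] uses a Gaussian comparison inequality, we use a coupling of the kind found in the Chen–Stein method [BHJ92].

The algorithm is a continuous greedy process that never evaluates $F$. It keeps a direction $y$ and measures marginal values against $R^+$, which resembles the gradient at a future point in [ENV19]. If $R^+$ is valuable, we add it. If the marginal values along $y$ are large, we add $R$. Otherwise $R^+$ has barely affected the elements of an optimal solution, and an update in the style of proportional response [WZ07] moves $y$ toward them. One potential bounds the number of these updates over the whole execution.

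A correlated random set can be worth more than $F$ at its inclusion probabilities. We rule this out by adding a Poisson number of copies in each step.

**Organization.** Section 2 gives background and preprocessing, and Section 3 constructs the sampler. Section 4 proves Theorem 1. Section 5 obtains integral solutions for a cardinality constraint. Appendix A proves Theorem 2.

## 2 Submodular functions and the multilinear extension

**Notation.** We write $f_T(U)=f(T\cup U)-f(T)$. The marginal value $f_T(j)$ is nonnegative and nonincreasing in $T$, and

$$f_T(U)\ge\sum_{j\in U}f_{T\cup(U-j)}(j).\tag{1}$$

Truncating $f$ at a constant preserves monotonicity and submodularity.

We delete the zero rows of $A$ and append the identity matrix. The feasible region is then $P=\{x\ge0:Ax\le\mathbb 1\}$, and it contains every unit vector. Let $\mathrm{OPT}=\max_PF$. Arithmetic operations have unit cost, as does a query $T+j$ once $T$ has been written down.

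We assume $n\ge2$ and $\epsilon\le1/100$. We prove the ratio $1-1/e-O(\epsilon)$, which suffices after rescaling $\epsilon$. The parameters are

$$\lambda=\lceil\log_2(n/\epsilon^4)\rceil,\qquad B=\lceil\log_2(4/\epsilon)\rceil,\qquad \eta=\frac{\epsilon}{4B}.$$

The following is a Poisson form of an inequality of Buchbinder and Feldman [BF25].

**Lemma 3.** *Let $U_1,\dots,U_p$ be random sets, and let $x\in[0,1]^n$ satisfy $\sum_l\Pr[j\in U_l]\le x_j$ for all $j$. Draw a Poisson(1) number of copies of each $U_l$, all independently, and let $U$ be their union. Then $\mathbb Ef(U)\le F(x)$.*

*Proof.* The numbers of times that the different sets $T\subseteq\mathcal N$ are drawn are independent Poisson variables. Suppose $T$ has rate $\rho$ and is the disjoint union of nonempty sets $T_1,T_2$. Remove $T$, and add $\rho$ to the rates of both $T_1$ and $T_2$. Given the union $U'$ of all other draws, the expected value changes by

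$$e^{-\rho}(1-e^{-\rho})\big[f(U'\cup T_1)+f(U'\cup T_2)-f(U'\cup T)-f(U')\big]\ge0.$$

Repeat this, largest sets first, until only singletons remain. Each $j$ now appears independently, with probability at most $1-e^{-x_j}\le x_j$. ∎

**Preprocessing.** One round of queries gives $\Sigma=\sum_jf(j)\in[\mathrm{OPT},n\,\mathrm{OPT}]$, which we may assume is positive. We consider the guesses $V=(1-\epsilon)^l\Sigma$ for $0\le l\le\lceil\epsilon^{-1}\ln n\rceil+2$. One of them is *correct*, meaning that $(1-\epsilon)^2\mathrm{OPT}\le V\le(1-\epsilon)\mathrm{OPT}$. Let $f^V=\min\{f/V,1/\epsilon\}$, with multilinear extension $F^V$.

**Lemma 4.** *If $V$ is correct, then $\max_PF^V\ge1$.*

*Proof.* Sample $O$ from an optimal point and let $Y=f(O)$. Every marginal value is at most $\mathrm{OPT}$. By the Efron–Stein inequality and (1),

$$\mathrm{Var}\,Y\le\mathbb E\sum_{j\in O}f_{O-j}(j)^2\le\mathrm{OPT}\cdot\mathbb EY.$$

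Thus $\mathbb EY^2\le2\,\mathrm{OPT}^2$, and $\mathbb E(Y-V/\epsilon)^+\le\epsilon\,\mathbb EY^2/(4V)\le\epsilon\,\mathrm{OPT}$. It follows that $\mathbb Ef^V(O)\ge(1-\epsilon)\mathrm{OPT}/V\ge1$. ∎

## 3 Sampling with a short seed

**Lemma 5.** *For every $u\in[2^{-\lambda},1]^n$, there are random sets $R\subseteq R^+$, generated from $O(\lambda^4)$ fair bits, with the following properties for every $j$.*

1. *$\Pr[j\in R]\le u_j$ and $\Pr[j\in R^+]\le4u_j$.*
2. *For every nonincreasing $\phi:2^{\mathcal N}\to[0,1]$,*
$$\mathbb E\big[\mathbf 1_{j\in R}\,\phi(R-j)\big]\ge u_j\big(\mathbb E\phi(R^+)-2^{1-\lambda}\big).$$

*The sets are computed with $n\,\mathrm{poly}(\lambda)$ work and $\mathrm{poly}(\lambda)$ depth.*

*Proof.* Let $q$ be the least power of two with $q\ge70\lambda$, and let $L=q^2\lambda$. We use $L$ independent *tables*. A table consists of $q$ fair coins and an independent hash function $\mathcal N\to[q]$ under which any two elements collide with probability at most $1/q$. A standard universal family provides this function from $O(\lambda)$ bits. In each table, element $j$ reads the coin to which it hashes. Its *score* $s_j$ is the number of heads it reads.

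Let $\beta(a)$ and $\pi(a)$ be the probabilities that a $\mathrm{Bin}(L,\frac12)$ variable equals $a$ and is at least $a$, respectively. Let $\tau_j$ be the largest integer with $\pi(\tau_j)\ge u_j$. Draw $\xi$ uniformly from the multiples of $4^{-\lambda}$ in $(0,1]$, and set

$$R_0=\{j:s_j\ge\tau_j\},\qquad R=\{j\in R_0:\xi\le u_j/\pi(\tau_j)\},\qquad R^+=\{j:s_j\ge\tau_j-6\lambda\}.$$

This takes $O(L\lambda)=O(\lambda^4)$ bits, and the work and depth are as claimed. By Hoeffding's inequality, a score exceeds $L/2+q\lambda$ with probability at most $e^{-2\lambda}$. The same bound holds for falling below $L/2-q\lambda$.

*Inclusion probabilities.* By the choice of $\xi$,

$$(1-2^{-\lambda})u_j\le u_j-4^{-\lambda}\le\Pr[j\in R]\le u_j.\tag{2}$$

For $1\le a\le L/2+2q\lambda$ we have

$$\frac{\beta(a-1)}{\beta(a)}=\frac a{L-a+1}\le\frac{q+4}{q-4}\le e^{10/q}.$$

Applying this $6\lambda+1\le7\lambda$ times gives $\beta(a)\le e\,\beta(a+6\lambda+1)$ for all $a\le L/2+q\lambda$. Summing over $a\ge\tau_j-6\lambda$,

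$$\Pr[j\in R^+]\le e\,\pi(\tau_j+1)+e^{-2\lambda}\le4u_j.$$

*Domination.* Fix $j$. We couple two configurations of the tables. They share all hash functions and all coins that $j$ does not read. Independently of these and of each other, draw a uniformly random order of the tables, a variable $X\sim\mathrm{Bin}(L,\frac12)$, and a variable $X'$ with that law conditioned on $X'\ge\tau_j$.

In the first configuration, $j$ reads heads in exactly the first $X$ tables. In the second, it reads heads in exactly the first $X'$ tables. The first configuration has the original law, and the second has the original law conditioned on $j\in R_0$.

Since $\pi(\tau_j)\ge2^{-\lambda}$, we have $X'-X\le2q\lambda$ except with probability $(2^\lambda+1)e^{-2\lambda}$. Condition on such $X,X'$ and on the order. For $j'\ne j$, let $C$ count the tables in positions $X+1,\dots,X'$ in which $j'$ collides with $j$. The second score of $j'$ exceeds its first score by at most $C$. The hash functions are independent, so

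$$\mathbb E\,2^C\le(1+1/q)^{2q\lambda}\le e^{2\lambda},\qquad\text{and hence}\qquad\Pr[C>6\lambda]\le e^{2\lambda}2^{-6\lambda}.$$

Take a union bound over the at most $2^\lambda$ elements $j'$. The set $R_0-j$ of the second configuration lies inside the set $R^+$ of the first, except with probability

$$(2^\lambda+1)e^{-2\lambda}+e^{2\lambda}2^{-5\lambda}\le2^{-\lambda}.$$

Therefore $\mathbb E[\phi(R_0-j)\mid j\in R_0]\ge\mathbb E\phi(R^+)-2^{-\lambda}$. Finally, $R\subseteq R_0$ and $\xi$ is independent of the tables, so

$$\mathbb E[\mathbf 1_{j\in R}\,\phi(R-j)]\ge\Pr[j\in R]\cdot\mathbb E[\phi(R_0-j)\mid j\in R_0].$$

Together with (2), this proves the second property. ∎

## 4 Parallel maximization under packing constraints

We run the algorithm below on all the functions $f^V$ in parallel. We return the output for the largest $V$ whose run does not abort, or $0$ if all runs abort. In this section $f$ denotes one of these functions, so $f\le1/\epsilon$.

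The algorithm maintains a point $x$, a time $t$, a direction $y$ and a random set $S$. It stores the *law* of $S$, as a list of independent increments whose union is $S$. Random bits are spent only on estimating expectations.

Let $N$ be Poisson(1). Define $\bar N\in\{0,\dots,B\}$ by letting $\Pr[\bar N\ge l]$, for $1\le l\le B$, be $\Pr[N\ge l]$ rounded down to a multiple of $2^{-\lambda}$. Then $\bar N$ is generated from $\lambda$ bits and is stochastically at most $N$. Since $\mathbb E(N-B)^+\le\Pr[N\ge B]\le1/B!$, we have

$$\mathbb E\bar N\ge1-2^{1-B}-B2^{-\lambda}\ge1-\epsilon.$$

Given $y$, take $(R,R^+)$ from Lemma 5 with $u=\eta y$. Define two sets, independent of $S$:

- $Z$ is the union of $B$ independent copies of $R^+$, so $\Pr[j\in Z]\le\epsilon y_j$.
- $W$ is the union of $\bar N$ independent copies of $R$, so $\Pr[j\in W]\le\eta y_j$.

To keep the estimated variables bounded, let $\theta(T)=1/\max\{1,\ \epsilon\sum_jy_jf_T(j)\}$. Each iteration estimates

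$$a=\mathbb Ef(S),\qquad b=\mathbb Ef(S\cup Z),\qquad g_j=\mathbb E\big[\theta(S\cup Z)\,f_{S\cup Z}(j)\big].$$

> **short-seed-greedy**
>
> 1. $x\gets0$, $t\gets0$, $y\gets\mathbb 1/n$, $S\gets\emptyset$.
> 2. While $t<1-\epsilon$, compute nonnegative estimates $\hat a,\hat b,\hat g$ and execute the first case that applies:
>    - **(A)** If $\hat b-\hat a\ge4\epsilon$, call advance$(\epsilon,I)$, where $I$ is $Z$ or $\emptyset$ according to a fair coin.
>    - **(B)** If $\langle y,\hat g\rangle\ge1-\hat a-26\epsilon$, call advance$(\eta,W)$.
>    - **(C)** Otherwise let $c_j=y_j\hat g_j+\epsilon/n$ and $z=\mathrm{fair}(c)$, and set $y\gets(y+z)/2$. Abort if (C) has now occurred more than $\epsilon^{-1}\ln n$ times.
> 3. Return $x$.
>
> **advance**$(\delta,I)$: add an independent copy of $I$ to $S$, and set $x\gets x+\delta y$ and $t\gets t+\delta$.

The subroutine fair is given in Lemma 6.

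We now specify the accuracy required of the estimates. For the analysis, fix $o\in P$ with $F(o)=\min\{1,\max_PF\}$, and let $O$ be an independent sample from $o$. Define

$$h_j(T)=\mathbb E\,f_{T\cup(O\cap[j-1])}(j).$$

Then $h_j$ is nonincreasing, $0\le h_j(T)\le f_T(j)$, and by telescoping

$$\sum_jo_jh_j(T)=\mathbb Ef_T(O).\tag{3}$$

The estimates are *accurate* if

$$|\hat a-a|\le\epsilon,\qquad|\hat b-b|\le\epsilon,\qquad|\langle y,\hat g-g\rangle|\le\epsilon,\tag{4}$$

$$\hat g_j\ge\mathbb E\big[\theta(S\cup Z)\,h_j(S\cup Z)\big]-\epsilon h_j(\emptyset)\quad\text{for all }j.\tag{5}$$

In particular, the exact values are accurate.

Section 4.1 proves feasibility for arbitrary nonnegative estimates. Sections 4.2 and 4.3 bound the ratio and the number of iterations for accurate estimates. Section 4.4 supplies the estimates.

### 4.1 Feasibility

The subroutine fair computes an approximately proportionally fair point and makes no queries. It runs Cover's multiplicative iteration [Cov84]. We analyze it with the averaging argument that Cohen, Cousins, Lee and Yang [CCLY19] used for John ellipsoids.

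**Lemma 6.** *Given a positive vector $c$, one can compute $z\in P$ such that*

$$\sum_j\frac{v_jc_j}{z_j}\le e^\epsilon\|c\|_1\quad\text{for all }v\in P,$$

*using $O(\epsilon^{-1}\log(m+n))$ multiplications by $A$ and $A^{\mathsf T}$.*

*Proof.* Scale $c$ so that $\|c\|_1=1$. For a positive probability vector $w$ on the rows, let $z(w)_j=c_j/(A^{\mathsf T}w)_j$. Then $\langle w,Az(w)\rangle=1$. Start from the uniform vector $w^1$ and set $w_i^{l+1}=w_i^l\,(Az(w^l))_i$. Each $w^l$ is a positive probability vector.

Each function $w\mapsto1/(A^{\mathsf T}w)_j$ is log-convex, and sums of log-convex functions are log-convex. So $\ln(Az(w))_i$ is convex in $w$. Let $\bar w$ be the average of the first $p=\lceil\epsilon^{-1}\ln(m+n)\rceil$ iterates. Then

$$\ln(Az(\bar w))_i\le\frac1p\sum_{l\le p}\ln(Az(w^l))_i=\frac1p\ln\frac{w_i^{p+1}}{w_i^1}\le\epsilon.$$

Hence $z=e^{-\epsilon}z(\bar w)$ lies in $P$, and $\sum_jv_jc_j/z_j=e^\epsilon\langle\bar w,Av\rangle\le e^\epsilon$. ∎

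**Lemma 7.** *At all times $y\in P$, $y\ge(\epsilon/n)\mathbb 1$, $x\in tP$ and $t\le1$.*

*Proof.* In case (C) we have $\|c\|_1\le1-25\epsilon\le e^{-\epsilon}$. Lemma 6, applied to the $j$th unit vector, gives $z_j\ge c_j\ge\epsilon/n$. The claims follow by induction, since $P$ is convex and every step has $\delta\le\epsilon$. ∎

In particular $\eta y_j\ge2^{-\lambda}$, as Lemma 5 requires.

### 4.2 Approximation ratio

**Lemma 8.** *If the estimates are accurate, every call to advance$(\delta,I)$ satisfies $\mathbb Ef_S(I)\ge\delta(1-30\epsilon-a)$.*

*Proof.* In case (A), $\mathbb Ef_S(I)=(b-a)/2\ge\epsilon=\delta$.

Consider case (B). For a fixed set $T$, apply (1), and then Lemma 5 with $\phi(U)=\epsilon f_{T\cup U}(j)$. Since $n2^{1-\lambda}/\epsilon\le\epsilon$,

$$\mathbb Ef_T(R)\ge\sum_j\mathbb E\big[\mathbf 1_{j\in R}\,f_{T\cup(R-j)}(j)\big]\ge\eta\Big(\sum_jy_j\,\mathbb Ef_{T\cup R^+}(j)-\epsilon\Big).$$

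Now let $T$ be the union of $S$ and $l-1$ independent copies of $R$, where $l\le B$. Because $R\subseteq R^+$, the set $T\cup R^+$ can be coupled to lie inside $S\cup Z$. Also $\theta\le1$. By (4) and the test in (B), the $l$th copy of $R$ therefore adds, in expectation, at least

$$\eta(\langle y,g\rangle-\epsilon)\ge\eta(1-a-29\epsilon).$$

Its contribution is also nonnegative, and it is present with probability $\Pr[\bar N\ge l]$. Summing over $l$ and using $\mathbb E\bar N\ge1-\epsilon$ proves the claim. ∎

**Lemma 9.** *If the estimates are accurate and the run returns $x$, then $F(x)\ge1-1/e-O(\epsilon)$.*

*Proof.* Let $d=1-30\epsilon-a$. By Lemma 8, a step of size $\delta$ replaces $d$ by at most $(1-\delta)d$. So at the end $\mathbb Ef(S)\ge(1-30\epsilon)(1-e^{-t})$, with $t\ge1-\epsilon$.

Each increment of $S$ is stochastically contained in the union of a Poisson(1) number of copies of $Z$ in case (A), or of $R$ in case (B). For (A) this holds because $1/2\le1-1/e$. In both cases a single copy contains $j$ with probability at most $\delta y_j$. Lemma 3 gives $F(x)\ge\mathbb Ef(S)$. ∎

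### 4.3 Iteration count

There are at most $1/\eta$ calls to advance. With the abort rule, every run therefore has $O(\lambda/\epsilon)$ iterations. It remains to show that the run for a correct guess finishes.

**Lemma 10.** *If the estimates are accurate and $\max_PF\ge1$, then case (C) occurs at most $\epsilon^{-1}\ln n$ times.*

*Proof.* Here $F(o)=1$. Let $H_j=\mathbb Eh_j(S)$, and consider the potential

$$\Phi=\sum_jo_jH_j\ln(1/y_j).$$

It is nonnegative, and by (3) it starts at $\ln n$. A call to advance leaves $y$ unchanged and does not increase any $H_j$. It therefore suffices to show that case (C) decreases $\Phi$ by at least $\epsilon$.

In case (C), (4) gives $b-a\le6\epsilon$ and $\langle y,g\rangle\le1$. Whenever $\theta(T)<1$ we have $\theta(T)\sum_jy_jf_T(j)=1/\epsilon$. Hence $\Pr[\theta(S\cup Z)<1]\le\epsilon$, and (5) yields

$$\hat g_j\ge\mathbb Eh_j(S\cup Z)-2\epsilon h_j(\emptyset).$$

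Let $G_j=\min\{H_j,\hat g_j\}$. The same lower bound holds for $G_j$, because $h_j$ is nonincreasing. By (3) and monotonicity of $f$,

$$\sum_jo_j(H_j-G_j)\le\mathbb E\big[f_S(O)-f_{S\cup Z}(O)\big]+2\epsilon\le(b-a)+2\epsilon\le8\epsilon.\tag{6}$$

Also $\sum_jo_jH_j=\mathbb Ef_S(O)\ge1-a$, so $\sum_jo_jG_j\ge1-a-8\epsilon$. On the other hand, Lemma 6 and the failure of test (B) give

$$\sum_jo_jG_j\frac{y_j}{z_j}\le e^\epsilon\|c\|_1\le\|c\|_1+2\epsilon\le1-a-22\epsilon.$$

For $\rho>0$, the quantity $\ln\frac{1+\rho}2$ is at least $\frac12\ln\rho\ge\frac12(1-1/\rho)$, and it is also at least $-\ln2$. We apply the first bound to $G_j$ and the second to $H_j-G_j$. Using (6), the decrease in $\Phi$ is

$$\sum_jo_jH_j\ln\frac{1+z_j/y_j}{2}\ \ge\ \frac12\sum_jo_jG_j\Big(1-\frac{y_j}{z_j}\Big)-8\epsilon\ln2\ \ge\ 7\epsilon-8\epsilon\ln2\ \ge\ \epsilon.\qquad∎$$

Suppose all estimates in all runs are accurate. By Lemmas 4 and 10, the run for a correct guess does not abort. The selected guess therefore satisfies $V\ge(1-\epsilon)^2\mathrm{OPT}$. By Lemma 9, its output has value at least $(1-1/e-O(\epsilon))V$ for the original function.

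### 4.4 Oracle calls and random bits

A sample of $(S,Z)$ involves $O(B/\eta)=O(B^2/\epsilon)$ calls to the sampler. It is thus a function of a *seed* of $\ell=O(\lambda^6/\epsilon)$ fair bits. Given the seed, $n+2$ simultaneous queries evaluate the variables whose means are $a,b,g_1,\dots,g_n$. Each iteration is therefore one adaptive round.

There are $O(\lambda/\epsilon)$ runs of $O(\lambda/\epsilon)$ iterations each. In all, $O(n\lambda^2/\epsilon^2)$ means are needed.

**No random bits.** Enumerating all $2^\ell$ seeds gives the exact means. This proves Theorem 1(c).

**Nearly linearly many queries.** We use the following bound of Bellare and Rompel [BR94]. If $p\ge4$ is even, the average of $M$ variables in $[0,1]$ that are $p$-wise independent deviates from its mean by at least $\zeta$ with probability at most $2(p/(M\zeta^2))^{p/2}$.

Take an even $p=\Theta(\lambda)$ and $M=\lceil4p/\epsilon^4\rceil$. In each round, generate $M$ seeds that are $p$-wise independent from $O(p\ell)$ fresh bits. Share them among all runs, and use the empirical means as estimates.

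The three variables behind (4) lie in $[0,1/\epsilon]$. For (5), note that $\hat g_j$ is at least the empirical mean of $\theta(S\cup Z)h_j(S\cup Z)$, a variable in $[0,h_j(\emptyset)]$. Taking $\zeta=\epsilon^2$, each condition fails with probability at most $2^{1-p}$, given the earlier rounds. By a union bound, all estimates are accurate with high probability.

The total number of bits is $O((\lambda/\epsilon)p\ell)=O(\lambda^8/\epsilon^2)$. The number of queries is $O((\lambda/\epsilon)^2Mn)=O(n\lambda^3/\epsilon^6)$. The work and depth follow from Lemmas 5 and 6. This proves Theorem 1(a).

**Nearly optimal randomness.** We reuse the same seeds in every round, by the shift-and-round technique of Saks and Zhou [SZ99]. Let $\Gamma=\epsilon/n$ and $\zeta=\Gamma/J$, where $J$ is a power of two. At the start, generate $M$ pairwise independent seeds. In each round, draw a fresh offset $\omega$ uniformly from $\{0,\zeta,\dots,\Gamma-\zeta\}$, shared by all runs. The estimates are the empirical means, rounded up to the grid $\omega+\Gamma\mathbb Z$.

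Consider the *ideal* execution, which uses the same offsets but rounds the exact means. Each of its estimates exceeds the exact value by between $0$ and $\Gamma$, so they are accurate. The ideal execution is independent of the seeds, and the exact means in any of its rounds are independent of that round's offset.

Fix one of these means. It lies within $\zeta$ of the grid with probability at most $3/J$. By Chebyshev's inequality, it differs from its empirical mean by more than $\zeta$ with probability at most $1/(\epsilon^2\zeta^2M)$.

Choose $J$ and then $M$ to be sufficiently large, both polynomial in $n/\epsilon$. With high probability neither event occurs for any mean. The actual execution then coincides with the ideal one, by induction on the rounds. It uses $O(\ell+\lambda^2/\epsilon)$ bits and $\mathrm{poly}(n/\epsilon)$ queries. This proves Theorem 1(b). ∎

## 5 Integral solutions for a cardinality constraint

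The rounding schemes discussed in [CQ19] apply to our output, but they toss their own coins. For a cardinality constraint we can avoid rounding altogether.

**Theorem 11.** *A $(1-1/e-\epsilon)$-approximation to $\max_{|S|\le k}f(S)$ can be found in $O(\epsilon^{-1}\log n+\epsilon^{-2}\log(1/\epsilon))$ rounds. This can be done with high probability using $n\,\mathrm{poly}(\lambda/\epsilon)$ queries and $\mathrm{poly}(\lambda/\epsilon)$ random bits, or deterministically using $2^{O(\lambda^5)}$ queries.*

*Proof.* Run short-seed-greedy on the cardinality polytope, but let $S$ be an ordinary set. Put $\gamma=1-31\epsilon-f(S)$, and loop while $|S|<k$ and $\gamma>0$. Seeds now have $O(B\lambda^4)$ bits.

We modify advance$(\delta,I)$ as follows. We have $\mathbb E|I|\le\delta k$, and Lemma 8 gives $\mathbb Ef_S(I)\ge\delta(\gamma+\epsilon)$. So $f_S(I)-\gamma|I|/k$ has mean at least $\epsilon\eta$. It never exceeds $1/\epsilon$, so it is at least $\epsilon\eta/2$ with probability at least $\epsilon^2\eta/2$. Find such an outcome $I$ in one round, from $O(\lambda/(\epsilon^2\eta))$ independent samples or by enumeration. Abort if none is found.

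Add $I\setminus S$ to $S$. If this would exceed the budget, order $I\setminus S$, query its prefixes on top of $S$, and add only the $k-|S|$ elements with the largest prefix marginal values. By submodularity, the added set $I'$ satisfies $f_S(I')\ge\gamma|I'|/k$ in either case. Hence a run that finishes has $f(S)\ge(1-31\epsilon)(1-1/e)$.

Every addition but the last gains at least $\epsilon\eta/2$, so there are $O(1/(\epsilon\eta))$ additions. Lemma 10 still applies, because $S$ only grows. ∎

## Appendix A. A lower bound on randomness

We prove Theorem 2. A hidden set raises the optimum, as in [NW78], and we combine it with the rest of the function by a product, as in [LLV20]. In addition, we lower the function on every set that is far from all queries. The constraints force a sample from any output to be such a set.

Let $k=\lceil\epsilon^{-2}\rceil$. The constraints are $\sum_jx_j\le k$, and $x_j+x_l\le1$ for all $j\ne l$. Suppose that $2^r(Q+1)\le M=e^{c/\epsilon}$, where $c\le1/2$ is a small absolute constant.

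Run the algorithm with each of its $2^r$ random strings on

$$f_0(T)=\min\{1-\epsilon,\ 1-e^{-|T|/k}\}.$$

Let $\mathcal Q$ consist of $\emptyset$ and all queried sets, and let $\mathcal X$ consist of all feasible outputs. Both have size at most $M$. Call a query *small* if it has at most $k\ln(1/\epsilon)$ elements.

**The hidden set.** Form $O$ by choosing one element uniformly from each of $2k$ disjoint blocks of size $\lfloor n/(2k)\rfloor$. Let $v$ be a member of $\mathcal X$ or the indicator vector of a small query. Then $v(O)=\sum_{j\in O}v_j$ is a sum of independent $[0,1]$ variables. Its mean is at most $1$, since $n\ge\epsilon^{-5}$. Thus $\mathbb Ee^{v(O)}\le e^2$, and $\Pr[v(O)>\epsilon k]\le e^{2-1/\epsilon}$. By a union bound, we can fix $O$ so that $v(O)\le\epsilon k$ for all these vectors.

**The function.** Identify sets with their indicator vectors. For $v\in[0,1]^{\mathcal N\setminus O}$ and $\beta=8\ln M=8c/\epsilon$, put

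$$d_T(v)=\frac1k\sum_{j\notin O}|v_j-\mathbf 1_{j\in T}|,\qquad D(v)=-\frac1\beta\ln\sum_{T\in\mathcal Q}e^{-\beta d_T(v)}.$$

Each $d_T$ is affine on the cube, with coefficients $\pm1/k$. Therefore

$$\min_Td_T-\tfrac18\le D\le\min_Td_T,\qquad|\partial_jD|\le1/k,\qquad|\partial_j\partial_lD|\le\beta/k^2.$$

Fix a smooth $\kappa:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,0]$ and $1$ on $[\frac18,\infty)$. Let $C$ bound $|\kappa'|$ and $|\kappa''|$. Define

$$\alpha(v)=e^{-\|v\|_1/k}\big(1+20\epsilon\,\kappa(D(v))\big).$$

Differentiating gives

$$-k\,e^{\|v\|_1/k}\,\partial_j\alpha\ge1-20\epsilon C,\qquad k^2e^{\|v\|_1/k}\,\partial_j\partial_l\alpha\ge1-20\epsilon C(3+\beta).$$

Both right-hand sides are nonnegative for small $c$ and $\epsilon$. So $\alpha$ is nonincreasing and supermodular.

Let $\chi(s)=e^{-s}$ for $s\le\epsilon$, and $\chi(s)=e^{-\epsilon}(1+\epsilon-s)^+$ otherwise. On $s\ge0$, this function is convex and nonincreasing, and $1-s\le\chi(s)\le\min\{e^{-s},(1+\epsilon-s)^+\}$. Set

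$$f(T)=\min\big\{1-\epsilon,\ 1-\alpha(T\setminus O)\,\chi(|T\cap O|/k)\big\}.$$

A product of nonnegative, nonincreasing, supermodular functions on disjoint ground sets is nonincreasing and supermodular. Hence $f$ is monotone and submodular. Also $f(\emptyset)=0$, because $\emptyset\in\mathcal Q$.

**The answers are unchanged.** For $T\in\mathcal Q$ we have $D(T\setminus O)\le0$, so $\alpha(T\setminus O)=e^{-|T\setminus O|/k}$. If $T$ is small, then $|T\cap O|\le\epsilon k$, and $f(T)=f_0(T)$. Otherwise $\alpha\chi\le e^{-|T|/k}\le\epsilon$, and both functions equal $1-\epsilon$. Every feasible output of the algorithm on $f$ therefore lies in $\mathcal X$.

**The optimum is large.** The point that equals $\frac12$ on $O$ and $0$ elsewhere is feasible. For a sample $T$ from it, $s=|T|/k$ has mean $1$ and variance at most $\epsilon^2$. Thus

$$\mathrm{OPT}\ge1-\epsilon-\mathbb E(1+\epsilon-s)^+\ge1-3\epsilon.$$

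**Every output is poor.** Let $x\in\mathcal X$. At most one of its coordinates exceeds $\frac12$. Restrict $x$ to $\mathcal N\setminus O$, and raise coordinates, never beyond $\frac12$, until they sum to $k$. This does not increase the expectation of $\alpha$. Let $Y$ be a sample from the resulting vector.

For each $T\in\mathcal Q$, the variable $k\,d_T(Y)$ is a sum of independent indicators with mean at least $k-1$. By a Chernoff bound, $\min_Td_T(Y)\ge\frac14$, and hence $\kappa(D(Y))=1$, except with probability $Me^{-(k-1)/8}\le\frac1{30}$. By Jensen's inequality,

$$\mathbb E\alpha(Y)\ge(1+20\epsilon)\,\mathbb Ee^{-|Y|/k}-\tfrac{20\epsilon}{30}\ge\tfrac1e+6\epsilon.$$

Under $x$, the factor $\chi$ is independent of the factor $\alpha$ and has mean at least $1-x(O)/k\ge1-\epsilon$. Consequently

$$F(x)\le1-(1-\epsilon)\big(\tfrac1e+6\epsilon\big)\le1-\tfrac1e-5\epsilon<\big(1-\tfrac1e-\epsilon\big)\mathrm{OPT}.$$

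The algorithm fails on $f$ for every random string, which is a contradiction. ∎
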